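# OPTIMAL CERTIFICATES FOR INCENTIVES IN BROWNIAN ZERO-SUM STOPPING GAMES WITH MOVING BOUNDARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how tightly the two terminal transfers of a zero-sum stopping game can be certified from $N$ demonstrations. The state is a continuously observed Brownian motion with uniform initial law, and all other payoffs are known. The players stop at two unknown, separated curves in a known Hölder ball of order $s$. For $s>1/2$, we find the optimal sup-norm radius of an abstain-or-cover certificate, up to constants, jointly in $N$, the error probability, and the abstention probability. The radius is $(\log N/N)^{s+1/2}$ at fixed confidence, and $N^{-s}$ when abstention is allowed but errors are not. Every method that encloses the boundaries in a band and then propagates the band has radius at least of order $N^{-s}$. Our certificate avoids this loss by estimating the propagation error from held-out episodes. For $s<1/2$, the optimal radius deteriorates to $(\log N)^{-s/(1-2s)}$. The upper bounds hold for all smooth payoffs. The lower bounds hold for an increasing running payoff with zero base and horizon payoffs.

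## 1 INTRODUCTION

In a bilateral stopping contract, either party may end the interaction, and the payment depends on who does so. Anonymous (2026) shows that the two stopping boundaries determine both time-dependent payments through one Neumann problem. That theorem takes the moving boundaries as exactly known. For finite data, the same paper turns to constant boundaries and introduces *abstain-or-cover* certificates. It encloses the boundaries in a rectangle, propagates the rectangle to a set of transfers, and abstains when verification fails.

We ask how narrow such a certificate can be when the boundaries move. Each demonstration reveals at most one boundary point, so the curves remain uncertain between observed stops. A propagated band must allow all these local errors to have the same sign. A transfer, however, averages boundary errors over the future, and an average can be estimated more accurately than its terms.

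We work with Brownian dynamics, known smooth payoffs, uniform initial states, and separated curves in a known Hölder ball of order $s$. Our contributions are:

- First, for $s>1/2$, we construct a certificate for both transfers and the game value. It has radius of order $(\log N/N)^{s+1/2}$ at fixed confidence. This range contains the exponents $1<s<3/2$ used by Anonymous (2026).
- Second, in a monotone benchmark game, we prove that the certificate is optimal up to constants for every error probability in $[0,1/8]$ and every abstention probability in $[0,1/2]$. In the same game, band propagation cannot beat $N^{-s}$. At fixed confidence it therefore loses a factor $\sqrt N$, up to logarithms.
- Finally, for $s<1/2$, we show that the optimal radius in the benchmark is only a power of $\log N$, and we identify the power.

## 2 RELATED WORK

**Inverse stopping design.** Kruse & Strack (2019) construct the transfer that implements one prescribed boundary under a single-crossing condition. They prove uniqueness with the envelope theorem of Milgrom & Segal (2002), and our Lemma 1 adapts that argument to two players. The bilateral model, the Neumann construction, and the abstain-or-cover criterion come from Anonymous (2026). Neither paper gives sampling rates for moving boundaries or statistical lower bounds.

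**Inverse reinforcement learning in games.** Pattanayak & Krishnamurthy (2023) give finite-sample guarantees for inverse Bayesian stopping. Barbara et al. (2026) obtain minimax rates for feasible payoff sets of bimatrix games, and Bergerault et al. (2026) prove matching sample-complexity bounds for learning rewards in strategic games. Our data are exact points on unknown curves, which makes rates faster than $N^{-1/2}$ possible.

**Randomized integration.** The gain of $N^{-1/2}$ from correcting an approximation by Monte Carlo goes back to Bakhvalov (1959), as do lower bounds from random bumps. For one integral and freely chosen nodes, Kunsch & Rudolf (2019) obtain the optimal error $N^{-s}\min\{1,\sqrt{\log(1/\delta)/N}\}$ at error probability $\delta$. Krieg et al. (2022) treat i.i.d. nodes, Heinrich (2006) treats weakly singular integral operators, and Reiß & Selk (2017) improve on plug-in estimation for functionals of a support boundary. We use the same two principles. Here the target is nonlinear and function-valued, the law of the nodes depends on the unknown, and abstention enters the rate.

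**First passage through curves.** The critical role of Hölder exponent $1/2$ for Brownian first passage is known (Taillefumier & Magnasco, 2013; Lee, 2016). Our survival estimates are of the type proved by Uchiyama (1980) and Novikov (1981). We include their proofs because we need uniform constants for two curves.

## 3 PROBLEM SETUP

**Forward game.** The horizon is $1$, the state interval is $I=[-4,4]$, and $X$ is a standard Brownian motion. Max chooses a stopping time $\tau$ and Min chooses $\vartheta$. Max collects a running payoff $f$ until the game ends. She then receives

$$L(t,x)=\ell_0(t,x)+\alpha(t)\qquad\text{or}\qquad U(t,x)=u_0(t,x)+\beta(t),$$

according as she or Min stopped first. Ties pay $L$. Exit from $I$ pays $L$ at the lower end and $U$ at the upper end, and the horizon pays $h$. Payments are discounted at rate $\varrho>0$, and $J_{t,x}(\tau,\vartheta)$ is their expected total given $X_t=x$. The rate $\varrho$ and the functions $f,\ell_0,u_0\in C^4$ and $h\in C^2$ are known.

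**Observed behavior.** Fix $s,K>0$ and put $k=\lceil s\rceil-1$. Let $\mathcal B$ be the set of pairs $b=(b_-,b_+)$ with $b_-:[0,1]\to[-3,-2]$, $b_+:[0,1]\to[2,3]$, and

$$|b_\pm^{(k)}(t)-b_\pm^{(k)}(u)|\le K|t-u|^{s-k}.$$

Let $\tau^*$ and $\vartheta^*$ be the first times that $X\le b_-$ and $X\ge b_+$, capped at $1$. The model $\mathcal G$ consists of all $(\alpha,\beta,b)\in C([0,1])^2\times\mathcal B$ for which the value $V(t,x)=J_{t,x}(\tau^*,\vartheta^*)$ is continuous and

$$J_{t,x}(\tau,\vartheta^*)\le V(t,x)\le J_{t,x}(\tau^*,\vartheta)\quad\text{for all }t,x,\tau,\vartheta. \tag{1}$$

It contains every implementation of a pair in $\mathcal B$ in the smooth-fit class of Anonymous (2026).

We observe $N$ independent episodes, started at time $0$ from the uniform law on $I$. Each records the full path until termination and the player who stopped.

**Definition 1 (Certificate).** *A $(\delta,\varepsilon)$-certificate of radius $r$ is a possibly randomized procedure that returns either* ABSTAIN *or a pair $(\hat\alpha,\hat\beta)$ and satisfies, for every game in $\mathcal G$,*

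$$\Pr\{\text{ABSTAIN}\}\le\varepsilon,\qquad \Pr\{\text{return and }\|\hat\alpha-\alpha\|_\infty\vee\|\hat\beta-\beta\|_\infty>r\}\le\delta.$$

*We write $R_N(\delta,\varepsilon)$ for the infimum of attainable radii.*

Sets of random width are covered by counting overly wide outputs as abstentions. Throughout, $\delta\in[0,1/8]$ and $\varepsilon\in[0,1/2]$. The constants $c,C,N_0$, and those implicit in $\asymp$, depend only on $s$, $K$, $\varrho$, and the known payoffs. With $\log(1/0)=\infty$, define

$$\lambda=\min\Big\{N,\log\frac1\delta\Big\},\qquad \mu=\min\Big\{N,\log\frac N{\varepsilon+\delta}\Big\},$$

$$r_N=\Big(\frac\mu N\Big)^{s+1/2}+N^{-s}\sqrt{\frac\lambda N\log\frac{eN}\lambda}. \tag{2}$$

The **monotone benchmark** is the case $\ell_0=u_0=h=0$ with $f_x>0$, for example $f(t,x)=x$.

## 4 A CORRECTED CERTIFICATE FOR MOVING BOUNDARIES

We first normalize the game. Choose $g\in C^4$ equal to $\ell_0$ for $x\le-1$ and to $u_0$ for $x\ge1$, and replace $V$ by $e^{-\varrho t}(V-g)$. By Dynkin's formula, this multiplies the transfers by $e^{-\varrho t}$ and changes $f$ and $h$ in a known way. We may therefore assume that $\varrho=0$, that $f,h\in C^2$, and that $L=\alpha$ for $x\le-1$ and $U=\beta$ for $x\ge1$.

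Extend the curves as constants outside $[0,1]$. Let $\zeta$ be the exit time from the open strip between them, and set

$$w_b(t,x)=\mathbb E_{t,x}\Big[\int_t^{\zeta\wedge1}f_x(u,X_u)\,du+h'(X_1)\mathbf 1_{\{\zeta>1\}}\Big],\qquad G_b(t,y)=\int_{-4}^y w_b(t,x)\,dx. \tag{3}$$

These functions are defined for all continuous curves with the above ranges. Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$.

**Lemma 1 (Linear representation).** *For every game in $\mathcal G$, we have $V=\alpha+G_b$, $\beta=\alpha+G_b(\cdot,4)$, and*

$$\alpha(t)=\int\chi h\,dx+\int_t^1\!\!\int\Big(\chi f+\tfrac12\chi''G_b\Big)dx\,du-\int\chi\,G_b(t,\cdot)\,dx. \tag{4}$$

A uniform estimate of $G_b$ thus gives estimates of $\alpha$, $\beta$, and $V$ with the same error, up to a constant.

Now let $s>1/2$. Fix a small constant $\Delta_0$ and a large constant $A$, chosen in Appendix C, and put

$$\Delta=A\mu/N,\qquad \Lambda=\lambda+\mu,\qquad M=\lceil N^{2s+1}\rceil.$$

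If $\Delta>\Delta_0$, return $\hat G=0$. Otherwise call the first $\lfloor N/2\rfloor$ episodes the *pilot* and the rest the *confirmation sample*, and proceed as follows.

**Step 1: form the outer envelope.** Consider all pairs in $\mathcal B$ that pass through the pilot's stopping points with times in $(0,1)$. Let $\hat b_-$ be the pointwise infimum of their lower curves and $\hat b_+$ the pointwise supremum of their upper curves. The strip of $\hat b$ contains the true strip. The strong Markov property at the true exit time $\zeta$ then gives

$$w_{\hat b}(t,x)-w_b(t,x)=\mathbb E_{t,x}Y,\qquad Y=w_{\hat b}(\zeta,X_\zeta)\mathbf 1_{\{\zeta\le1\}}. \tag{5}$$

This identity has no linearization error, and $Y$ can be computed for every episode.

**Step 2: check the design.** Let $\Gamma(u)$ be the smallest radius within which $u$ has $k+1$ pilot stopping times in $(0,1)$ of each player. Require

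$$\Gamma\le\Delta,\qquad \int_J\Gamma^p\,du\le |J|(A/N)^p+\Delta^{p+1} \tag{6}$$

for $p\in\{s,2s\}$ and all intervals $J\subset[0,1]$.

Let $a_t\in[2,3]$ be the half-width of $(\hat b_-(t),\hat b_+(t))$, and let $\hat d(t,x)$ be the distance from $x$ to the complement of this interval. Put $m=\lfloor1/\Delta\rfloor$. On each side of the midpoint, define the *cells*

$$\big\{x:\ a_t\sqrt{j/m}\le\hat d(t,x)<a_t\sqrt{(j+1)/m}\big\},\qquad 1\le j<m.$$

At each time $t\in\{0,1/M,\dots,1\}$, require every cell $Q$ to contain a number $n_Q\ge\mu$ of unstopped confirmation episodes. If either requirement fails, return ABSTAIN when $\varepsilon\ge\delta$, and return $\hat G=0$ otherwise.

**Step 3: subtract the envelope error.** Let $(t,y)$ lie on the grid of mesh $1/M$. If confirmation episode $i$ is unstopped at time $t$ and lies in a cell $Q$ of index at least $j_0=\lceil\Lambda/\mu\rceil$, give it weight $\omega_i=|Q\cap(-\infty,y]|/n_Q$. All other weights are zero. Set

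$$\hat G(t,y)=G_{\hat b}(t,y)-\sum_i\operatorname{clip}(\omega_iY_i), \tag{7}$$

where $\operatorname{clip}$ projects onto $[-r_N/\Lambda,\,r_N/\Lambda]$. Extend $\hat G$ by using the nearest grid point, and insert it into Lemma 1.

**Theorem 1 (Attainable radius).** *Let $s>1/2$ and $N\ge2$. For all payoffs as in Section 3, the procedure is a $(\delta,\varepsilon)$-certificate of radius $Cr_N$. The same guarantee holds simultaneously for $\|\hat V-V\|_\infty$.*

## 5 LIMITS OF CERTIFICATION

The next theorem shows that every term and logarithm in (2) is necessary.

**Theorem 2 (Optimal radius).** *Let $s>1/2$ and $N\ge N_0$. In the monotone benchmark, uniformly in $\delta\in[0,1/8]$ and $\varepsilon\in[0,1/2]$,*

$$R_N(\delta,\varepsilon)\asymp\Big(\frac\mu N\Big)^{s+1/2}+N^{-s}\sqrt{\frac\lambda N\log\frac{eN}\lambda}.$$

*The lower bound persists when $\mathcal G$ is restricted to smooth-fit implementations of $C^\infty$ curves.*

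The first term comes from one long window without stops. The second comes from many short windows whose hidden perturbations are biased in the same direction. Table 1 lists four regimes.

Table 1: Consequences of Theorem 2.

| Error probability | Abstention probability | Optimal radius |
|---|---|---|
| fixed $\delta>0$ | any $\varepsilon\le1/2$ | $(\log N/N)^{s+1/2}$ |
| $e^{-\lambda}$ with $(\log N)^{2s}\le\lambda\le N$ | $1/2$ | $N^{-s-1/2}\sqrt{\lambda\log(eN/\lambda)}$ |
| $e^{-\lambda}$ with $\log N\le\lambda\le N$ | $0$ | $(\lambda/N)^{s+1/2}$ |
| $0$ | $1/2$ | $N^{-s}$ |

We next consider the moving-boundary analogue of propagating a contact rectangle. A *band method* either abstains or reports, for each time, a set of allowed positions for each curve. For every game in $\mathcal G$, it abstains with probability at most $\varepsilon$ and returns a band that misses the true curves with probability at most $\delta$. It has radius $r$ if its transfer estimate is within $r$ of the transfers of every game in $\mathcal G$ whose curves lie in the band.

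**Proposition 1 (Cost of band propagation).** *Let $s>1/2$ and $N\ge N_0$. In the monotone benchmark, every band method has radius at least $cN^{-s}$. This order is attained when $\varepsilon\ge1/N$.*

The lower bound holds even at $\delta=1/8$, with full paths and exact propagation. Allowing errors therefore does not improve the rate of band methods.

## 6 ROUGH BOUNDARIES

Below exponent $1/2$, a boundary can recede faster than the episodes can follow it. The transfers still depend on the part that the episodes miss.

**Theorem 3 (Logarithmic radius).** *Let $0<s<1/2$, $N\ge N_0$, $\delta\in[0,1/8]$, and $\varepsilon\in[1/N,1/2]$. For all payoffs as in Section 3,*

$$R_N(\delta,\varepsilon)\le C(\log N)^{-s/(1-2s)}.$$

*In the monotone benchmark, also $R_N(\delta,\varepsilon)\ge c(\log N)^{-s/(1-2s)}$.*

At fixed confidence, the benchmark radius is thus $o(1/N)$ for every $s>1/2$, and it decays more slowly than any power of $N$ for every $s<1/2$.

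## 7 CONCLUSION

For Hölder order $s>1/2$, demonstrations can measure the error of an outer boundary envelope. Subtracting that error gives a certificate that is optimal in the monotone benchmark, where it improves on every band method by almost $\sqrt N$ at fixed confidence. We have not determined the rate at $s=1/2$. Our analysis assumes known Brownian dynamics, continuous observation, and known $(s,K)$, and it does not address computational cost.

---

**Appendix outline.** Appendix A proves the representation and constructs the benchmark games. Appendix B gives the exit estimates. Appendices C and D prove the upper and lower bounds for $s>1/2$, and Appendix E treats rough boundaries. We use the normalization of Section 4 throughout, and $W$ denotes a standard Brownian motion.

## A REPRESENTATION AND BENCHMARK GAMES

For a fixed path $W$, the translate $z+W$ stays in the strip during $[t,u]$ exactly when $z$ belongs to the possibly empty interval

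$$Z_{t,u}=\Big(\max_{[t,u]}(b_--W),\ \min_{[t,u]}(b_+-W)\Big).$$

*Proof of Lemma 1. Step 1 (slope of the value).* Fix $t<1$ and $b_-(t)<x<x'<b_+(t)$ with $x'-x<1$. Drive both initial states by the same $W$, and write $\tau^x,\vartheta^x$ for the first-hit rules from $x$. By (1),

$$(J_{t,x'}-J_{t,x})(\tau^x,\vartheta^{x'})\le V(t,x')-V(t,x)\le(J_{t,x'}-J_{t,x})(\tau^{x'},\vartheta^x).$$

Under either pair of rules, neither path exits $I$ before the game ends. Both paths are below $-1$ if Max stops and above $1$ if Min stops, so the settlements cancel. Only differences of $f$ and $h$ remain. Hence $V(t,\cdot)$ is Lipschitz.

As $x'\downarrow x$, the indicator that the game is still running at time $u$ tends to $\mathbf 1\{x-W_t\in Z_{t,u}\}$, unless $x-W_t$ is an endpoint of $Z_{t,u}$. By Fubini's theorem, this exception is negligible for almost every $x$, both in the time integral and at $u=1$. Dominated convergence gives $V_x(t,\cdot)=w_b(t,\cdot)$ almost everywhere. Since $V=\alpha$ below the strip and $V=\beta$ above it, the first two identities follow for $t<1$.

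Continuity of $V$ shows that $h$ equals $\alpha(1)$ below $b_-(1)$ and $\beta(1)$ above $b_+(1)$. This gives both identities at $t=1$, and also

$$h'=0\quad\text{outside }(b_-(1),b_+(1)). \tag{8}$$

*Step 2 (level of the value).* The process $V(u,X_u)+\int^uf$ is a martingale until $\zeta\wedge1$. Thus $V_t+\frac12V_{xx}+f=0$ on $(0,1)\times(-2,2)$. Integrate this equation against $\chi$ over $[t,1]$ and substitute $V=\alpha+G_b$. Since $\int\chi''=0$, we obtain (4). □

**Lemma 2 (Continuity).** *For continuous curves, $|G_b|\le C$ and*

$$|G_b(t,y)-G_{b'}(t,y')|\le C(\|b-b'\|_\infty+|y-y'|).$$

*If $b$ is $1/2$-Hölder, then $|G_b(t,y)-G_b(t',y)|\le C|t-t'|^{1/2}$, with $C$ depending on its Hölder constant.*

*Proof.* We have

$$G_b(t,y)=\mathbb E\int_{z<y-W_t}\Big[\int_t^1f_x(u,z+W_u)\mathbf 1_{Z_{t,u}}(z)\,du+h'(z+W_1)\mathbf 1_{Z_{t,1}}(z)\Big]dz.$$

The integrands are bounded and $|Z_{t,u}|\le6$. Changing $b$ or $y$ moves each endpoint of integration by at most the size of the change. Changing $t$ to $t'$ moves each endpoint by at most the sum of the oscillations of $W$ and $b$ between these times. It also changes the range of $u$ by $|t-t'|$. Taking expectations proves the claims. □

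**Lemma 3 (Benchmark games).** *In the monotone benchmark, every $C^\infty$ pair $b\in\mathcal B$ has a smooth-fit implementation in $\mathcal G$.*

*Proof.* Following Anonymous (2026), solve $v_t+\frac12v_{xx}+f=0$ in the strip, with $v_x=0$ on both curves and $v(1,\cdot)=0$. The corner data are compatible. After straightening the strip, Schauder theory gives a solution that is $C^{1,2}$ up to the boundary (Lieberman, 1996).

The derivative $v_x$ solves the same equation with source $f_x>0$ and zero boundary and terminal values. Hence $v_x>0$ in the strip for $t<1$. Put $\alpha(t)=v(t,b_-(t))$ and $\beta(t)=v(t,b_+(t))$. Then $\alpha<v<\beta$ there, and $\alpha(1)=\beta(1)=0$. Moreover, $v_{xx}\ge0$ on the lower curve, so for $x<b_-(t)$,

$$\alpha'(t)+f(t,x)=f(t,x)-f(t,b_-(t))-\tfrac12v_{xx}(t,b_-(t))\le0.$$

Symmetrically, $\beta'+f\ge0$ above the upper curve.

These are the verification conditions of Anonymous (2026, Theorem 1). Indeed, the function $V$ pasted from $\alpha,v,\beta$ has a continuous spatial derivative, so the Itô–Tanaka formula has no local-time terms. The process $V+\int f$ is then a supermartingale until $\vartheta^*$ and a submartingale until $\tau^*$. Together with $\alpha\le V\le\beta$, optional stopping gives (1). □

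## B UNIFORM EXIT ESTIMATES

Let $s>1/2$ and $\gamma=\min\{s,1\}$. The curves in $\mathcal B$ are bounded, so they are $\gamma$-Hölder with a common constant $K'$. The same holds for the envelopes $\hat b$. This appendix uses only the ranges of the curves and this Hölder bound.

Let $d(t,x)$ be the distance from $x$ to the complement of $(b_-(t),b_+(t))$.

**Lemma 4 (Survival and exit).** *Let $0\le t<u\le1$, $r=u-t$, and $d=d(t,x)>0$.*

*(i) $\Pr_{t,x}\{\zeta>u\}\asymp\min\{1,d/\sqrt r\}$ and $\mathbb E_{t,x}[d(u,X_u);\zeta>u]\asymp d$.*

*(ii) On $(t,1]$, the exit time has a density, which is at most $Cd(d^2+r)^{-3/2}$.*

*(iii) Suppose instead that $X_t$ is uniform on $I$. The surviving state at time $u$ has subdensity $\asymp\min\{1,d(u,\cdot)/\sqrt r\}$. The time of exit through each curve has subdensity $\asymp r^{-1/2}$ on $(t,1]$.*

*Proof. Step 1 (upper survival bound).* For a bounded stopping time $\sigma$ and $a>0$, we use the weak-type inequality (cf. Burkholder, 1973)

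$$a\Pr\{\sigma>a^2\}\le2\,\mathbb E|W_\sigma|.$$

To verify it, let $\theta$ be the exit time from $(-a,a)$. Then $a\Pr\{\theta\le\sigma\}\le\mathbb E|W_\sigma|$ and $\mathbb E(\sigma\wedge\theta)=\mathbb EW_{\sigma\wedge\theta}^2\le a\,\mathbb E|W_\sigma|$. Markov's inequality completes the verification.

Write $\sigma_r=(\zeta-t)\wedge r$ and $M_*=\sup_{r<r_0}\sqrt r\Pr\{\zeta>t+r\}<\infty$. The increment $X_{t+\sigma_{r_0}}-x$ has mean zero, and its part in the direction of the nearer curve is at most $d+K'\sigma_{r_0}^\gamma$. Therefore

$$M_*\le4d+4K'\,\mathbb E\sigma_{r_0}^\gamma\le4d+CM_*r_0^{\gamma-1/2}.$$

For small $r_0$, this gives $M_*\le Cd$. Monotonicity extends the survival bound to all $r\le1$. Integrating it yields

$$\mathbb E\sigma_r^p\le C_p\,d\,r^{p-1/2},\qquad p>1/2. \tag{9}$$

*Step 2 (lower survival bound).* Put $\varphi(t,x)=(x-b_-(t))(b_+(t)-x)$, which is comparable to $d(t,x)$ in the strip. Optional stopping gives $\mathbb E\varphi(t,X_{t+\sigma_r})=\varphi(t,x)-\mathbb E\sigma_r$. Replacing the first argument by $t+\sigma_r$ changes $\varphi$ by at most $C\sigma_r^\gamma$. By (9),

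$$\mathbb E[\varphi(u,X_u);\zeta>u]=\varphi(t,x)\big(1+O(r^{\gamma-1/2})\big).$$

Iterating over boundedly many short intervals proves the second claim of (i). Equation (9) also gives

$$\mathbb E[d(u,X_u)^2;\zeta>u]\le C\big(d^2+\mathbb E\sigma_r+\mathbb E\sigma_r^{2\gamma}\big)\le C(d^2+d\sqrt r).$$

Cauchy–Schwarz now yields $\Pr\{\zeta>u\}\ge cd/(d+\sqrt r)$.

*Step 3 (killed density).* Let $p=p(t,x;u,y)$ be the killed transition density and $d'=d(u,y)$. Reversing the Brownian bridge shows that $p$ is also the killed density from $y$ to $x$ for the time-reversed curves. Part (i) for those curves gives the first claim of (iii). We also have

$$p\le C\,d\,d'\,r^{-3/2},\qquad p\le Cd'|x-y|^{-2}. \tag{10}$$

For the first bound, split $[t,u]$ into thirds. Use (i) on the outer thirds and the free density on the middle third.

For the second, run the reversed motion from $y$ for time $r/2$ and use the free density on the remaining half. There are two cases for a surviving path.

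- It ends within $|x-y|/2$ of $y$. This has probability at most $Cd'/\sqrt r$, and the free density to $x$ is at most $C\sqrt r\,|x-y|^{-2}$.
- It ends farther away. By Chebyshev's inequality and (9), this has probability at most $Cd'\sqrt r\,|x-y|^{-2}$, and the free density is at most $C/\sqrt r$.

This proves (10). If $d'\le d/4$ and $r\le cd^2$ with $c$ small, then $|x-y|\ge d/2$. Combining the two bounds therefore gives

$$p\le Cd'\,d\,(d^2+r)^{-3/2}\quad\text{whenever }d'\le d/4. \tag{11}$$

*Step 4 (exit densities).* From $(u,y)$, exit within a short time $\theta$ has probability at most $Ce^{-cd'^2/\theta}$. If $d'\le\sqrt\theta$, exit through the nearer curve within that time has probability at least $c$. Both statements hold because the curves move by at most $K'\sqrt\theta$.

Integrating the upper estimate against the first bound in (10) shows that the distribution function of $\zeta$ is locally Lipschitz after $t$. Next integrate against (11), divide by $\theta$, and let $\theta\downarrow0$. The region $d'>d/4$ contributes nothing in the limit, and we obtain (ii). Integrating both estimates against the surviving subdensity in (iii) gives the exit subdensities in the same way. □

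Part (i) has two consequences. If (8) holds, then $|h'|\le Cd(1,\cdot)$, so (3) and (9) give

$$|w_b(t,x)|\le Cd(t,x). \tag{12}$$

In the monotone benchmark,

$$w_b(t,x)\ge c\Pr_{t,x}\{\zeta>t+\tfrac14\}\ge cd(t,x)\quad\text{for }t\le3/4. \tag{13}$$

## C PROOF OF THEOREM 1

**Proof roadmap.** We show that both design checks rarely fail, derive moment bounds for $Y$, and then control the bias and fluctuation of (7).

Choose $\Delta_0\le1/2$ so that $2K(2\Delta)^s\le\sqrt\Delta$ for $\Delta\le\Delta_0$. If $\Delta>\Delta_0$, then $r_N\ge c$, and the theorem follows from $|G_b|\le C$. Assume from now on that $\Delta\le\Delta_0$. Then

$$\log N\le\mu\le N/A,\qquad e^{-\mu}=(\varepsilon+\delta)/N.$$

In particular, $N$ is large when $A$ is. The constants in Steps 1 and 2 do not depend on $A$, and we fix $A$ after these steps.

*Step 1 (spacing check).* By Lemma 4(iii), each player's stopping time has subdensity at least $c_0>0$ on $(0,1)$. That player's pilot stops therefore contain a $\operatorname{Binomial}(\lfloor N/2\rfloor,c_0)$ number of independent uniform points. Put $\nu=c_0\lfloor N/2\rfloor/4$. By Chernoff's bound, outside an event of probability $Ce^{-cN}$, these points can be coupled to contain the restriction to $(0,1)$ of a rate-$\nu$ Poisson process, with at least $k+1$ points.

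Write the Poisson spacings as $E_i/\nu$, with $E_i$ independent standard exponentials. Every $u\in[0,1]$ in the $i$th spacing has $k+1$ of the points in $(0,1)$ within distance $\nu^{-1}\sum_{|j-i|\le k}E_j$. This player's contribution to $\int_J\Gamma^p$ is thus at most

$$CN^{-p-1}\sum_jE_j^{p+1}.$$

The sum runs over at most $n_J+2k+1$ consecutive indices not exceeding $N$, where $n_J$ counts the Poisson points in $J$.

Represent $E_j=|Z_j|^2/2$ with $Z_j$ standard Gaussian in $\mathbb R^2$. For a run of $n$ indices, the function $(\sum|Z_j|^{2p+2})^{1/(2p+2)}$ is 1-Lipschitz and has mean at most $Cn^{1/(2p+2)}$. Gaussian concentration gives

$$\sum_jE_j^{p+1}\le C(n+\mu^{p+1})$$

outside probability $e^{-4\mu}$. Likewise, an interval of length $\mu/N$ contains at most $C\mu$ Poisson points outside probability $e^{-4\mu}$. Take a union bound over both players, both values of $p$, all runs, and a cover of $[0,1]$ by such intervals. Then $n_J\le C(N|J|+\mu)$ for all $J$, and

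$$\Gamma\le C\mu/N,\qquad\int_J\Gamma^p\le C\big(|J|N^{-p}+(\mu/N)^{p+1}\big).$$

For large $A$, condition (6) therefore fails with probability at most $Ce^{-cN}+CN^2e^{-4\mu}\le e^{-\mu}$.

*Step 2 (occupancy check).* Fix a pilot that satisfies (6). The difference of two curves used in the envelope has $k+1$ zeros within distance $\Gamma(u)$ of $u$. By Rolle's theorem, each of its derivatives up to order $k$ vanishes somewhere in that range. Integrating the Hölder bound $k$ times gives

$$|\hat b_\pm(u)-b_\pm(u)|\le2K(2\Gamma(u))^s\le\sqrt\Delta. \tag{14}$$

Hence $\hat d/2\le d\le\hat d$ wherever $\hat d\ge2\sqrt\Delta$. In particular, a cell $Q$ of index $j$ satisfies

$$|Q|\asymp\sqrt{\Delta/j},\qquad d\asymp\sqrt{j\Delta}\ \text{ on }Q. \tag{15}$$

By Lemma 4(iii), an episode is unstopped and in $Q$ with probability at least $c\Delta$. Thus $n_Q$ is binomial with mean at least $cA\mu$. There are at most $2(M+1)N\le e^{C\mu}$ cells. For large $A$, Chernoff's bound shows that the occupancy check fails with probability at most $e^{-\mu}$.

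The two checks together fail with probability at most $2e^{-\mu}\le(\varepsilon+\delta)/4$.

*Step 3 (the envelope error).* Put $\Psi=w_{\hat b}-w_b$. Condition (8) holds for the larger strip too, so (12) applies to $\hat b$. With (14), it gives $|Y|\le C\Gamma(\zeta)^s$ on $\{\zeta\le1\}$. By (5), $|\Psi|\le C\Delta^s$ everywhere.

The kernel $r\mapsto d(d^2+r)^{-3/2}$ in Lemma 4(ii) is decreasing, has integral $2$, and equals $d^{-2}$ at zero. Applying (6) to its level sets gives

$$\mathbb E_{t,x}|Y|^q\le C\big(N^{-qs}+\Delta^{qs+1}d^{-2}\big),\qquad q=1,2. \tag{16}$$

Extend $\Psi$ by zero for $t>1$. By (5), it has the Brownian mean-value property in the extended true strip, so it solves $\Psi_t+\frac12\Psi_{xx}=0$ there. This strip contains $[t,t+cd^2]\times[x-d/2,x+d/2]$. The interior gradient estimate for the heat equation gives

$$|\Psi_x(t,x)|\le C\Delta^s/d. \tag{17}$$

*Step 4 (bias).* Fix a grid point $(t,y)$. Condition on the pilot and on the confirmation episodes up to time $t$, and suppose that (6) and the occupancy check at time $t$ hold. The weights are then fixed. The variables $\omega_iY_i$ are independent, with means $\omega_i\Psi(t,X_t^i)$. We compare the sum of these means with

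$$G_{\hat b}(t,y)-G_b(t,y)=\int_{-4}^y\Psi(t,x)\,dx.$$

The function $\Psi$ vanishes outside the estimated strip. The part of that strip not covered by weighted cells lies in $\{\hat d\le C\sqrt{j_0\Delta}\}$, and $j_0\Delta\le C\Lambda/N$. Use $|\Psi|\le C\Delta^s$ where $\hat d\le2\sqrt\Delta$, and (16) with $q=1$ elsewhere. The integral of $|\Psi|$ over the uncovered part is at most

$$C\big(\Delta^{s+1/2}+N^{-s}\sqrt{\Lambda/N}\big)\le Cr_N.$$

By (15) and (17), $\Psi$ oscillates by at most $C\Delta^s/j$ on a cell of index $j$. The weighted cells therefore contribute an error of at most $C\Delta^{s+1/2}\sum_jj^{-3/2}\le Cr_N$.

If $\lambda=N$, then $j_0>m$ and all weights vanish. In this case the error is at most $Cr_N$ whenever (6) holds.

*Step 5 (fluctuation).* Suppose that $\lambda<N$, so that $\delta=e^{-\lambda}$. The squared weights in a cell of index $j$ sum to at most $|Q|^2/\mu\le C/(jN)$. By (15) and (16),

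$$\Sigma:=\sum_i\mathbb E(\omega_iY_i)^2\le\frac CN\sum_{j_0\le j<m}\Big(\frac{N^{-2s}}j+\frac{\Delta^{2s}}{j^2}\Big)\le\frac CN\Big(N^{-2s}\log\frac{eN}\lambda+\frac{\Delta^{2s}\mu}\Lambda\Big).$$

Here we used $m/j_0\le N/\lambda$. Since $\mu\log(eN/\lambda)\le2\mu^2\le2\mu^{2s+1}$, it follows that $\Sigma\le Cr_N^2/\Lambda$.

Clipping changes the total mean by at most $\Sigma\Lambda/r_N\le Cr_N$. By Bernstein's inequality, for $C'\ge1$, the clipped sum deviates from its mean by more than $C'r_N$ with probability at most $2e^{-cC'\Lambda}$. The grid has at most $e^{C\mu}$ points. For large $C'$, the probability that both checks pass and such a deviation occurs at some grid point is at most $e^{-\lambda}/2=\delta/2$.

*Step 6 (conclusion).* By Lemma 2, passing to the nearest grid point costs at most $CM^{-1/2}\le Cr_N$. Lemma 1 transfers the bound to $\alpha$, $\beta$, and $V$.

If $\varepsilon\ge\delta$, the abstention probability is at most $(\varepsilon+\delta)/4\le\varepsilon$. If $\varepsilon<\delta$, the procedure never abstains, and it errs with probability at most $\delta/2+(\varepsilon+\delta)/4\le\delta$. □

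## D PROOFS OF THEOREM 2 AND PROPOSITION 1

**Proof roadmap.** We place independent bumps on the lower curve and identify those that no episode can detect. One hidden bump gives the first term of (2). Tilting all hidden bumps gives the second.

We work with the spread

$$S(t)=\beta(t)-\alpha(t)=\int_Iw_b(t,x)\,dx.$$

An output that covers both transfers at radius $r$ estimates $S$ within $2r$. It therefore cannot cover two games whose spreads differ somewhere by more than $4r$.

Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi(1/2)=1$. In this appendix, $\Delta\le1/8$ is a free parameter and $m=\lfloor1/(8\Delta)\rfloor$. For $1\le j\le m$, let $t_j=\frac12+(2j-1)\Delta$, and call $[t_j,t_j+\Delta]$ *window $j$*. For $\xi\in\{0,1\}^m$, set

$$b_+^\xi\equiv2,\qquad b_-^\xi(u)=-2-\kappa\Delta^s\sum_j\xi_j\,\psi\Big(\frac{u-t_j}\Delta\Big).$$

For a small constant $\kappa\in(0,1]$, all these pairs lie in $\mathcal B$. Lemma 3 implements them.

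**Lemma 5 (Effect of one bump).** *Let $t\le t_j$. Whatever the other bits are, switching $\xi_j$ from $0$ to $1$ increases $S(t)$ by at least $c\Delta^{s+1}(t_j+\Delta-t)^{-1/2}$. In particular, it increases $S(t_j)$ by at least $c\Delta^{s+1/2}$ and $S(1/2)$ by at least $c\Delta^{s+1/2}j^{-1/2}$.*

*Proof.* Apply (5) to the two nested strips and integrate over $x\in I$. The variable $Y$ is nonnegative. By (13), it is at least $c\Delta^s\psi((u-t_j)/\Delta)$ when the smaller strip is left through its lower curve at a time $u$ in window $j$. By Lemma 4(iii), such exits have subdensity at least $c(u-t)^{-1/2}$. Integrating over the window proves the claim. □

**Hidden bits.** Draw $\xi$ uniformly, and use the same $N$ Brownian paths for all $\xi$. A path *visits* window $j$ if it is at or below $-2$ at some time in that window, no later than its exit from the largest strip, that of $\xi=(1,\dots,1)$. Let $\mathcal H$ be the set of windows that no path visits.

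The set $\mathcal H$ depends only on the paths, and changing the bits in $\mathcal H$ changes no episode. Let $\mathcal F$ be generated by the paths, the procedure's randomization, and the bits outside $\mathcal H$. Given $\mathcal F$, the output is fixed and the hidden bits are independent and fair.

Let $p_j$ be the probability that one path visits window $j$, and let $p_{ij}$ be the probability that it visits both $i$ and $j$. For a constant $C_1\ge2$,

$$p_j\le C_1\Delta,\qquad p_{ij}\le C\Delta^{s+1/2}\quad(i\ne j). \tag{18}$$

For the first bound, the surviving subdensity at $t_j$ is at most $C(y+2)$ by Lemma 4(iii). From $y$, the level $-2$ is reached within time $\Delta$ with probability at most $e^{-(y+2)^2/(2\Delta)}$. Integrate over $y>-2$.

For the second bound, a path that visits the earlier window is then within $\Delta^s$ of the curve. It must survive for a further time $\Delta$ to reach the later window. By Lemma 4(i), this has conditional probability at most $C\Delta^{s-1/2}$.

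*Proof of Theorem 2.* Theorem 1 gives the upper bound. For the lower bound, consider a certificate of radius $r$.

*Step 1 (one hidden window).* Suppose that $r<c\Delta^{s+1/2}$ with $c$ small. If $\mathcal H\ne\emptyset$, pair the completions of the hidden bits by flipping the first one. By Lemma 5, a returned output misses at least one game in each pair. Averaging over $\xi$ gives

$$\Pr\{\mathcal H\ne\emptyset\}\le\varepsilon+2\delta. \tag{19}$$

We contradict (19) with a choice $\Delta\asymp\mu/N$.

First let $\varepsilon+\delta>1/N$, so that $\mu\asymp\log N$. Take $\Delta=\log N/(4C_1N)$. Each window is hidden with probability at least $e^{-2C_1N\Delta}=N^{-1/2}$, so $\mathbb E|\mathcal H|\to\infty$. Uniformly in $i\ne j$,

$$\frac{\Pr\{i,j\in\mathcal H\}}{\Pr\{i\in\mathcal H\}\Pr\{j\in\mathcal H\}}=\Big(\frac{1-p_i-p_j+p_{ij}}{(1-p_i)(1-p_j)}\Big)^N\le(1+2p_{ij})^N\to1,$$

by (18) and $s>1/2$. The second-moment method gives $\Pr\{\mathcal H\ne\emptyset\}\to1$. This contradicts (19), because $\varepsilon+2\delta\le3/4$.

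Now let $\varepsilon+\delta\le1/N$. Put $\mu'=\min\{N,\log(1/(\varepsilon+\delta))\}\ge\mu/2$, and take $\Delta=\mu'/(4C_1N)$. The first window is hidden with probability at least $e^{-\mu'/2}$. This number is positive and at least $\sqrt{\varepsilon+\delta}$, so it exceeds $2(\varepsilon+\delta)$ for $N\ge5$. Again (19) fails.

In both cases, $r\ge c(\mu/N)^{s+1/2}$.

*Step 2 (many hidden windows).* If $\lambda\le\log N$, the first term of (2) dominates, and the proof is complete. Assume that $\lambda>\log N$, and take $\Delta=1/(16C_1N)$. Then $m\ge3N$, and each window is visited with probability at most $1/16$. For fixed weights $a_j\ge0$, Markov's inequality gives

$$\Pr\Big\{\sum_{j\in\mathcal H}a_j\ge\frac12\sum_ja_j\Big\}\ge\frac78. \tag{20}$$

Let $q=\lfloor\lambda/2\rfloor$ and $H=\sum_{j=q}^m1/j$. Then $H\ge\log(eN/\lambda)\ge1$. Set $\theta_j=\sqrt{q/(jH)}\le1$ for $j\ge q$, and $\theta_j=0$ otherwise. These numbers satisfy

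$$\sum_j\theta_j^2=q,\qquad\sum_j\theta_jj^{-1/2}=\sqrt{qH}.$$

With probability at least $1/4$, the procedure returns and the event in (20) holds for $a_j=\theta_jj^{-1/2}$. Fix such an outcome of $\mathcal F$.

*Step 3 (tilting).* Form $\xi'\ge\xi$ by switching each hidden zero at position $j$ to one, independently with probability $\theta_j$. The sum $\sum_j(\xi_j'-\xi_j)j^{-1/2}$ has mean at least $\sqrt{qH}/4$, and its variance is at most its mean. Since $q\to\infty$, it is at least $\sqrt{qH}/8$ with probability at least $3/4$ for large $N$. On this event, Lemma 5 gives

$$S_{\xi'}(1/2)-S_\xi(1/2)\ge c\Delta^{s+1/2}\sqrt{qH}.$$

Suppose that $4r$ is smaller than the right side. Let $P$ and $P'$ be the conditional probabilities that the fixed output misses the games $\xi$ and $\xi'$. Then $P+P'\ge3/4$.

The likelihood ratio of $\xi'$ with respect to $\xi$ has second moment $\prod_{j\in\mathcal H}(1+\theta_j^2)\le e^q$. By Cauchy–Schwarz, $P'\le\sqrt{Pe^q}$. Hence $2\sqrt{Pe^q}\ge3/4$, and so $P\ge e^{-q}/8$. Removing the conditioning gives

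$$\delta\ge e^{-\lambda/2}/32>e^{-\lambda}\ge\delta$$

for large $N$, which is impossible. Therefore $r\ge cN^{-s-1/2}\sqrt{\lambda\log(eN/\lambda)}$. □

*Proof of Proposition 1.* Use the family of Step 2, and condition on $\mathcal F$. If a returned band excludes one completion of the hidden bits, it does so at some time. At that time the curves depend on at most one hidden bit, so the band excludes at least half of all completions. A band that excludes any completion is therefore returned with probability at most $2\delta\le1/4$.

The method returns with probability at least $1/2$. Apply (20) with $a_j=j^{-1/2}$. With probability at least $1/8$, the returned band contains every completion and $\sum_{j\in\mathcal H}j^{-1/2}\ge\sqrt m/2$. By Lemma 5, the all-zero and all-one completions then have spreads that differ by at least $c\Delta^{s+1/2}\sqrt m\ge cN^{-s}$. This proves the lower bound.

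For attainment, run the procedure of Section 4 with $\delta=0$. Report the band that fixes the curves at the pilot's stopping points and imposes nothing elsewhere. The bound in Step 4 of Appendix C is deterministic in this case and applies to every game in that band. For $\varepsilon\ge1/N$, it is $O(N^{-s})$. □

## E PROOF OF THEOREM 3

*Step 1 (probability of a stop in a window).* Let $[t,t+\Delta]\subset[0,1]$ and $a(u)=\max\{t+\Delta-u,\Delta\}\le1$. For $u\le t$, define

$$\pi(u)=\min\{0,\ b_-(t)+(K+1)a(u)^s\}.$$

Continue $\pi$ linearly to the value $b_-(t)-(K+1)\Delta^s$ at time $t+\Delta$.

Suppose that $|X-\pi|<\sqrt a$ on $[0,t+\Delta]$. Since $\sqrt a\le a^s\le1$, the path stays below $1$ throughout and above $b_-$ until time $t$. At time $t+\Delta$ it is below $b_-$. Max therefore stops in $(t,t+\Delta)$.

The condition $|X_0-\pi(0)|<\sqrt\Delta/2$ has probability at least $c\sqrt\Delta$. The centered tube $\{|W|<\sqrt a/2\}$ has probability at least $c\Delta^C$. To see this, cut the time interval at $t$ and at the times where $a=2^i\Delta$, $i\ge1$. On each piece, require the tube condition and $|W|\le\sqrt a/8$ at its end. By Brownian scaling, each piece has conditional probability at least $c$.

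The centered tube is symmetric. By the Cameron–Martin formula and Jensen's inequality, shifting it by $\pi-\pi(0)$ multiplies its probability by at least $\exp(-\frac12\int\dot\pi^2)$. Since $s<1/2$, we have $\int\dot\pi^2\le C\Delta^{2s-1}$. Absorbing the powers of $\Delta$, we find that Max stops in $(t,t+\Delta)$ with probability at least $\exp(-C_2\Delta^{2s-1})$. The same holds for Min.

*Step 2 (upper bound).* Let $m$ be the largest integer with $C_2m^{1-2s}\le\frac12\log N$, and cut $[0,1]$ into $m$ equal windows. Abstain unless each player stops inside every window. By Step 1, the abstention probability is at most $2me^{-\sqrt N}\le1/N$ for large $N$.

Otherwise, form the outer envelope from all episodes. It satisfies $\|\hat b-b\|_\infty\le2Km^{-s}$. By Lemmas 1 and 2, the estimate $G_{\hat b}$ gives a certificate that never errs and has radius $Cm^{-s}\asymp(\log N)^{-s/(1-2s)}$.

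*Step 3 (two indistinguishable games).* Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,0]$ and $\phi(z)=z^s$ for $z\ge1$. This function is globally $s$-Hölder. With $\psi$ as in Appendix D, set $b_+\equiv2$ and

$$b_-^0(u)=-2-\kappa\Delta^s\phi\Big(\frac{u-1/2}\Delta\Big),\qquad b_-^1(u)=b_-^0(u)-\kappa\Delta^s\psi\Big(\frac{u-1/2}\Delta-1\Big).$$

For a small constant $\kappa$ and $\Delta\le1/8$, both pairs lie in $\mathcal B$, and Lemma 3 implements them.

The curves differ only on $[\frac12+\Delta,\frac12+2\Delta]$, where both are at most $-2-\kappa\Delta^s$. A path that is unstopped at time $1/2$ is above $-2$. It can produce different episodes in the two games only by falling $\kappa\Delta^s$ within time $2\Delta$. This has probability at most $\exp(-\kappa^2\Delta^{2s-1}/4)$.

Choose $\Delta\asymp(\log N)^{-1/(1-2s)}$ so that this bound equals $1/(8N)$. The two samples then coincide with probability at least $7/8$.

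*Step 4 (separation of the transfers).* Let $t=\frac12+\frac32\Delta$. The function

$$z\mapsto\phi(\tfrac32+z)-\phi(\tfrac32)+\psi(\tfrac12+z)$$

is continuous and positive on $[0,\infty)$, and it is asymptotic to $z^s$. Hence there is $c_2>0$ such that

$$b_-^0(t)-b_-^1(t+\theta)\ge2c_2(\Delta+\theta)^s,\qquad0\le\theta\le1-t.$$

Take $x\in(b_-^0(t)-c_2\Delta^s,\ b_-^0(t))$. This point lies outside the strip of $b^0$, so $w_{b^0}(t,x)=0$. A path $x+W$ started at time $t$ stays in the strip of $b^1$ until the horizon on the event

$$\{-c_2\theta^s\le W_\theta\le1\ \text{ for all }\theta\in[0,1]\}.$$

This event does not depend on $\Delta$, and it has positive probability. Indeed, since $s<1/2$, the law of the iterated logarithm gives $|W_\theta|\le\frac12\min\{c_2,1\}\theta^s$ on some fixed initial interval with positive probability. Afterwards, $W$ stays in any given neighborhood of its current value with positive probability.

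Thus $w_{b^1}(t,x)\ge c$ on an interval of length $c_2\Delta^s$ where $w_{b^0}$ vanishes. Since $w_{b^1}\ge w_{b^0}$ everywhere, the two spreads at time $t$ differ by at least $c\Delta^s$.

If $4r<c\Delta^s$, then on coinciding samples the procedure either abstains or misses one of the two games. This gives $7/8\le\varepsilon+2\delta\le3/4$, a contradiction. Therefore $r\ge c(\log N)^{-s/(1-2s)}$. □
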